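# A note on the size of time-indexed formulations with variable activity durations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed activity durations, the pulse, step and on/off formulations of the resource-constrained project scheduling problem can all be given the same linear programming (LP) relaxation, with one variable per activity and period. For variable durations, the classical choice is between a small weak formulation and a strong one that has a variable for each admissible pair of start time and duration. We show that this trade-off is unavoidable. Consider one activity with any set of $N$ admissible pairs, and any LP relaxation with $m$ inequalities that does not depend on the objective. There are start, duration and completion costs in $\{0,1,2\}$ for which the optimum is at least 1 and the LP bound is below $40((m+1)/N)^{1/12}$. Hence $\Theta(N)$ inequalities are necessary and sufficient to guarantee a fixed fraction of the optimum for such costs, even with arbitrary additional variables and equations.

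## 1 Introduction

Artigues [3] compared the time-indexed formulations of the resource-constrained project scheduling problem (RCPSP). He showed that the on/off formulations can be made as strong as the pulse and step formulations without adding variables. This requires fixed durations, because they occur in the subscripts of the variables. He also observed that a formulation of Klein [9] accepts durations as decision variables, but is weaker. In this note we ask whether the same kind of strengthening is possible for variable durations.

Let $V$ be the set of activities, $E$ the set of precedence constraints and $H=\{0,\dots,T\}$ the horizon. Period $t$ is the interval $[t,t+1)$. A *placement* is a pair of integers $(s,p)$ with $s\ge0$, $p\ge1$ and $s+p\le T$, giving a start time and a duration. Each activity $i$ must receive a placement from a given set $W_i$. While in progress, it uses $r_{ik}$ of the $R_k$ available units of resource $k$. Giving it duration $p$ consumes $b_{ip}$ units of a budget $B$.

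We measure strength by the property that distinguishes the strong formulations in [3]: without resource constraints, their relaxations are exact for arbitrary start time costs [10]. For variable durations, the corresponding costs depend on the start time, the duration and the completion time. Such costs appear, for example, when the resource and budget constraints are dualized. Our obstruction concerns a single activity, for which the problem can be solved by listing the placements.

The main result is that a relaxation with $m$ inequalities, chosen independently of these costs, loses a factor $\Omega((|W_i|/(m+1))^{1/12})$ in the worst case. This holds for every set $W_i$, with no condition on the durations, time windows or horizon. If all placements are admissible, any such relaxation with $O(T^{2-\varepsilon})$ inequalities loses a factor $\Omega(T^{\varepsilon/12})$, whereas $T(T+1)/2$ inequalities give the exact optimum.

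Section 2 recalls the known formulations and related bounds on LP size. Section 3 proves the lower bound. Section 4 gives a consequence for the RCPSP with a deadline and discusses other formulations. Section 5 states the limits of the result.

## 2 Known results on formulations with variable durations

We use the step and on/off variables of [3]. Variable $\xi_{it}$ indicates that activity $i$ has started by time $t$, and $\xi'_{it}$ that it has completed by time $t$. Then $\mu_{it}=\xi_{it}-\xi'_{it}$ indicates that it is in progress in period $t$. We add a variable $y_{ip}$ indicating that its duration is $p$. Variables with a negative time index are zero. The activities are linked by

$$\xi'_{it}-\xi_{jt}\ge0\qquad \forall (i,j)\in E,\ \forall t\in H\tag{1}$$

$$\sum_{i\in V}r_{ik}\mu_{it}\le R_k\qquad \forall k,\ \forall t\in H\tag{2}$$

$$\sum_{i\in V}\sum_p b_{ip}y_{ip}\le B.\tag{3}$$

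Constraints (1) are the disaggregated precedence constraints, (2) are the resource constraints and (3) is the budget constraint. The formulations below differ in the block of constraints that describes one activity, so we drop the index $i$ and write $N=|W|$.

The multi-mode formulation of Talbot [12] has one pulse variable per placement. We call its relaxed block (PF):

$$\sum_{(s,p)\in W}x_{sp}=1,\qquad x_{sp}\ge0\quad\forall (s,p)\in W\tag{4}$$

$$\xi_t=\sum_{(s,p)\in W:\,s\le t}x_{sp},\qquad \xi'_t=\sum_{(s,p)\in W:\,s+p\le t}x_{sp},\qquad y_p=\sum_{s:\,(s,p)\in W}x_{sp}.\tag{5}$$

This block is a simplex whose vertices are the placements. It has $N$ inequalities and is exact for every cost.

Now let $W=\{(s,p): s\ge ES,\ s+p\le LC,\ p\in D\}$, where $D\subseteq\{1,\dots,T\}$ is the set of allowed durations. Klein's approach, as presented in [3] with $\gamma_t=1-\xi'_t$, gives the following aggregated block (AF) once the variables $y_p$ are added:

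$$0\le\xi'_t\le\xi_t\le1,\qquad \xi_{t-1}\le\xi_t,\qquad \xi'_{t-1}\le\xi'_t\qquad\forall t\in H\tag{6}$$

$$\xi_{ES-1}=0,\qquad \xi'_{LC}=1\tag{7}$$

$$\sum_{t\in H}\mu_t=\sum_{p\in D}p\,y_p,\qquad \sum_{p\in D}y_p=1,\qquad y\ge0.\tag{8}$$

It has $O(T)$ inequalities, but (8) only controls the mean duration. For example, it accepts $y_2=1$ together with the average of the step vectors of placements $(0,1)$ and $(0,3)$.

In some cases this weakness can be removed. If $D$ is an interval $\{p^-,\dots,p^+\}$, the start and the completion can be viewed as two events with time lags, as in Möhring et al. [10]. One replaces (8) by $\xi_{t-p^+}\le\xi'_t\le\xi_{t-p^-}$. The resulting matrix is totally unimodular, so $O(T)$ inequalities suffice when the duration cost is linear.

For arbitrary $W$, the convex hull of the vectors $(\xi,\xi')$ is affinely equivalent to the edge polytope of a bipartite graph. Fiorini et al. [7] describe such polytopes with $O(T^2/\log T)$ inequalities, using additional variables. Aprile et al. [2] proved superlinear lower bounds for the closely related stable set polytopes of bipartite graphs. Tiwary et al. [13] proved lower bounds for machine scheduling polytopes, where the difficulty comes from the interaction of many jobs. For one activity with duration variables, we know of no published lower bound beyond the dimension, which is $O(T)$.

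## 3 A lower bound for all formulations of one activity

A *model of size $m$* for $W$ is a polyhedron $Q$ together with a point $u^w\in Q$ for each $w\in W$. The polyhedron is defined by $m$ inequalities, variable bounds included. It may have any number of variables and equations, with real coefficients. An *objective* for a cost $\kappa:W\to\mathbb R$ is an affine function $F$ such that $F(u^w)=\kappa(w)$ for all $w\in W$. The model may depend on $W$ in any way, but it is chosen before $\kappa$. Non singular transformations do not change its size.

We only need costs of the form

$$\kappa(s,p)=a(s)+g(p)+\bigl(2-a(s+p)\bigr),\qquad a(t)\in\{0,1,2\},\quad g(p)\in\{0,1\},\tag{9}$$

which we call *test costs*. The three terms are nonnegative start, duration and completion costs. Any model with on/off and duration variables has an objective for (9), namely

$$2+\sum_{t=0}^{T-1}\bigl(a(t)-a(t+1)\bigr)\mu_t+\sum_p g(p)\,y_p.\tag{10}$$

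The proof uses the slack factorization of Yannakakis [14], in the approximate form of Braun et al. [4]. We test the factorization against signed weights, as in Rothvoss [11] and Chan et al. [5]. The weights come from three random sets $A_1,A_2,A_3\subseteq\mathbb Z$ such that no placement has its start in $A_1$, its duration in $A_2$ and its completion in $A_3$.

Erdős [6] obtained sum-free sets by a random dilation into the middle third of the circle. We need stronger concentration than one dilation provides. We therefore build each $A_\nu$ from $K$ pairwise independent pieces, arranged so that his argument applies to each of the $K^3$ triples of pieces.

Let $K\ge2$ be an integer and let $\mathbb T=\mathbb R/\mathbb Z$. We use the standard fact that an integer matrix with linearly independent rows maps a uniform random point of a torus to a uniform random point of the target torus.

Identify $\mathbb T^8$ with the polynomials in three variables that have coefficients in $\mathbb T$ and degree at most one in each variable. They can be evaluated at integer points. For $\nu\in\{1,2,3\}$ and $j\in\{1,\dots,K\}$, let $\rho_{\nu j}\varphi\in\mathbb T^4$ be the polynomial in two variables obtained from $\varphi$ by setting variable number $\nu$ to $j$.

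Next consider the real polynomials $q_0+q_1v+q_2v'+q_3vv'$ whose values at the four corners of $[0,K]^2$ lie in $(1/3,2/3)$. Their values on the whole square lie in this interval, being convex combinations of the corner values. The map from coefficients to corner values has determinant $\pm K^4$, so these polynomials form a set of volume

$$\alpha=(3K)^{-4}.$$

They satisfy $1/3<q_0<2/3$, $|q_1|,|q_2|<1/(3K)$ and $|q_3|<2/(3K^2)$. Reduction of the coefficients modulo 1 is thus injective on this set, and its image $\Omega\subseteq\mathbb T^4$ has measure $\alpha$.

Draw $\theta,\sigma,\tau$ independently and uniformly from $\mathbb T^8$. For $t\in\mathbb Z$, put

$$\varphi_1(t)=t\theta+\sigma,\qquad \varphi_2(t)=t\theta+\tau,\qquad \varphi_3(t)=t\theta+\sigma+\tau.\tag{11}$$

The coefficient vectors $(t,1,0)$, $(t,0,1)$ and $(t,1,1)$, for $t\in\mathbb Z$, are pairwise linearly independent. Hence the random variables $\varphi_\nu(t)$, over all pairs $(\nu,t)$, are uniform and pairwise independent. Define

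$$A_{\nu j}=\{t:\rho_{\nu j}\varphi_\nu(t)\in\Omega\},\qquad A_\nu=\bigcup_{j=1}^KA_{\nu j},\qquad f_\nu(t)=\frac1{K\alpha}\sum_{j=1}^K\mathbf 1[t\in A_{\nu j}].$$

The function $f_\nu$ is nonnegative and vanishes outside $A_\nu$. We have $\mathbb E f_\nu(t)=1$ and $\Pr(t\in A_\nu)\le K\alpha$. Both $f_\nu(t)$ and the event $t\in A_\nu$ are determined by $\varphi_\nu(t)$. We write $z^+=\max(z,0)$.

**Lemma 1.** *(a) If $s\in A_1$ and $p\in A_2$, then $s+p\notin A_3$.*

*(b) Let $\lambda$ be a fixed probability vector on $\mathbb Z$ with finite support, and let $\|\lambda\|^2=\sum_t\lambda_t^2$. For each $\nu$,*

$$\mathbb E\Bigl(1-\frac2K-\sum_t\lambda_tf_\nu(t)\Bigr)^+\le\frac{K^3\|\lambda\|^4}{16\alpha^2}.$$

*Proof.* (a) Suppose that $s\in A_{1j_1}$, $p\in A_{2j_2}$ and $s+p\in A_{3j_3}$. Evaluate the identity $\varphi_1(s)+\varphi_2(p)=\varphi_3(s+p)$ at $(j_1,j_2,j_3)$. All three values lie in $(1/3,2/3)$ modulo 1. This is impossible, since the sum of two numbers of that interval lies in $(2/3,4/3)$.

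(b) Let $X_j=\alpha^{-1}\sum_t\lambda_t\mathbf 1[t\in A_{\nu j}]$. It has mean 1. Since the variables (11) are pairwise independent, its variance is at most $\|\lambda\|^2/\alpha$.

We claim that $X_j$ and $X_{j'}$ are independent for $j\ne j'$. Split a polynomial $\varphi$ into its parts $\varphi',\varphi''\in\mathbb T^4$ of degree 0 and 1 in variable number $\nu$. Then

$$(\rho_{\nu j}\varphi,\ \rho_{\nu j'}\varphi)=(\varphi'+j\varphi'',\ \varphi'+j'\varphi''),$$

so these two restrictions are independent when $\varphi$ is uniform. Now $\theta$ and $\varphi_\nu(0)$ are independent and uniform, and $X_j$ is a function of $\rho_{\nu j}\theta$ and $\rho_{\nu j}\varphi_\nu(0)$. The claim follows.

Put $Y_j=(1-X_j)^+$, so that $0\le Y_j\le1$ and $\mathbb EY_j^2\le\|\lambda\|^2/\alpha$. Define

$$Y=\frac1K\sum_jY_j,\qquad Z=\frac1{K^2}\sum_{j\ne j'}Y_jY_{j'},$$

where the second sum is over ordered pairs. The Cauchy–Schwarz inequality and the claim give

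$$\mathbb EZ^2\le\frac1{K^2}\sum_{j\ne j'}\mathbb EY_j^2\;\mathbb EY_{j'}^2\le\frac{\|\lambda\|^4}{\alpha^2}.$$

Since $Y_j^2\le Y_j$, we have $Z\ge Y(Y-1/K)$. When $Y\ge2/K$, this yields

$$Z^2\ge\frac4{K^2}\Bigl(Y-\frac1K\Bigr)^2\ge\frac{16}{K^3}\Bigl(Y-\frac2K\Bigr),$$

where the last step is equivalent to $(Y-3/K)^2\ge0$. Thus $(Y-2/K)^+\le K^3Z^2/16$ in all cases. Finally, $1-\sum_t\lambda_tf_\nu(t)=\frac1K\sum_j(1-X_j)\le Y$, and taking expectations proves (b). $\square$

For a placement $w=(s,p)$, write $w_1=s$, $w_2=p$ and $w_3=s+p$. Any two of these three coordinates determine $w$. We give $w$ the random weight

$$\omega(w)=f_1(w_1)+f_2(w_2)+f_3(w_3)-2+\frac4K.\tag{12}$$

These weights can be negative. However, the expected negative part of their sum over a fixed set has a bound that does not depend on the size of the set.

**Lemma 2.** *For every fixed $v\in[0,1]^W$,*

$$\mathbb E\Bigl(-\sum_{w\in W}\omega(w)v(w)\Bigr)^+\le\frac{3K^3}{4\alpha^2}.$$

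*Proof.* The left-hand side is convex in $v$, so we may assume that $v$ is the indicator vector of a set $U\subseteq W$.

We partition $U$ into $U_1,U_2,U_3$ by a deterministic greedy rule. A *line of direction $\nu$* consists of all remaining elements with a given value of coordinate $\nu$. At each step, remove a largest line among all three directions, and add it to $U_\nu$, where $\nu$ is its direction.

Suppose that $q$ elements of $U_\nu$ agree in a coordinate $\nu'\ne\nu$. They differ in coordinate $\nu$, so they were removed at $q$ different steps. Just before the $h$-th of these steps, $q-h+1$ of them remained on a common line. The line added to $U_\nu$ at that step therefore had at least $q-h+1$ elements. It follows that $|U_\nu|\ge q(q+1)/2$, and so $q\le\sqrt{2|U_\nu|}$.

Fix $\nu$ with $U_\nu\neq\emptyset$. For $\nu'\ne\nu$, let $\lambda^{\nu'}_t$ be the proportion of elements of $U_\nu$ whose coordinate $\nu'$ equals $t$. The bound on $q$ gives

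$$\|\lambda^{\nu'}\|^4\le\bigl(\max_t\lambda^{\nu'}_t\bigr)^2\le\frac2{|U_\nu|}.$$

Dropping the nonnegative term $f_\nu$ from (12), we obtain

$$-\sum_{w\in U_\nu}\omega(w)\le|U_\nu|\sum_{\nu'\ne\nu}\Bigl(1-\frac2K-\sum_t\lambda^{\nu'}_tf_{\nu'}(t)\Bigr)^+.$$

By Lemma 1(b), the right-hand side has expectation at most $K^3/(4\alpha^2)$. Summing over the three parts completes the proof. $\square$

**Theorem 1.** *Let $W$ be any set of $N\ge1$ placements, and let $Q$ be a model of size $m$ for $W$. There is a test cost $\kappa$, with $\kappa(w)\ge1$ for all $w\in W$, such that every objective $F$ for $\kappa$ satisfies*

$$\inf_{u\in Q}F(u)<40\Bigl(\frac{m+1}N\Bigr)^{1/12}.$$

*Proof.* Let $M=(N/(m+1))^{1/12}$. If $M<20$, take $a\equiv1$ and $g\equiv0$, so that $\kappa\equiv2<40/M$. Otherwise, set $K=\lfloor3M/7\rfloor$ and $\delta=14/K$. Then $K\ge3M/7-M/20>7M/20$, so $K\ge2$ and $\delta<40/M$.

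Consider the random test cost given by

$$a(t)=\mathbf 1[t\notin A_1]+\mathbf 1[t\in A_3],\qquad g(p)=\mathbf 1[p\notin A_2].$$

Substitution in (9) gives

$$\kappa(w)=\sum_{\nu=1}^3\mathbf 1[w_\nu\notin A_\nu]+\mathbf 1[w_1\in A_3]+\mathbf 1[w_3\in A_1].\tag{13}$$

By Lemma 1(a), we always have $1\le\kappa(w)\le5$.

We first bound the expected weighted cost. On the event $w_\nu\notin A_\nu$, the term $f_\nu(w_\nu)$ of (12) is zero. Each of the other two random terms is independent of this event and has mean 1. Hence

$$\mathbb E\bigl[\omega(w)\mathbf 1[w_\nu\notin A_\nu]\bigr]=\frac4K\Pr(w_\nu\notin A_\nu)\le\frac4K.$$

The last two indicators in (13) are determined by $\varphi_3(w_1)$ and $\varphi_1(w_3)$, respectively. Since $w_1\ne w_3$, each of them is independent of each term of (12). Each therefore contributes at most $K\alpha(1+4/K)$ to $\mathbb E[\omega(w)\kappa(w)]$. Using $\mathbb E\,\omega(w)=1+4/K$ and $2K\alpha\le1/K$, we get

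$$\mathbb E\sum_{w\in W}\omega(w)\bigl(\kappa(w)-\delta\bigr)\le N\Bigl(\frac{12}K+(2K\alpha-\delta)\Bigl(1+\frac4K\Bigr)\Bigr)\le-\frac NK.\tag{14}$$

We now turn to the model. For each inequality of $Q$, form the vector of its slacks at the points $u^w$, $w\in W$. Discard the zero vectors, scale the others so that their largest entry is 1, and add the all-ones vector. This gives at most $m+1$ vectors $v_h\in[0,1]^W$, which do not depend on $\theta,\sigma,\tau$.

Suppose that, for every outcome, some objective $F$ for $\kappa$ satisfies $F\ge\delta$ on $Q$. By Farkas' lemma, $F-\delta$ agrees on $Q$ with a nonnegative constant plus a nonnegative combination of the slacks. Evaluating at the points $u^w$ gives

$$\kappa(w)-\delta=\sum_hz_hv_h(w)\qquad\forall w\in W,$$

with coefficients $z_h\ge0$ that depend on the outcome. Choosing $w$ with $v_h(w)=1$ shows that $z_h\le5$. Consequently, for every outcome,

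$$\sum_{w\in W}\omega(w)\bigl(\kappa(w)-\delta\bigr)\ge-5\sum_h\Bigl(-\sum_{w\in W}\omega(w)v_h(w)\Bigr)^+.$$

Taking expectations and applying (14) and Lemma 2, we find

$$N\le\frac{15K^4}{4\alpha^2}(m+1)=\frac{15\cdot3^8}4K^{12}(m+1)<25000\,K^{12}(m+1).$$

On the other hand, $M\ge7K/3$, so

$$N=M^{12}(m+1)\ge(7/3)^{12}K^{12}(m+1)>26000\,K^{12}(m+1).$$

This is a contradiction. Hence, for some outcome, every objective for $\kappa$ takes a value below $\delta$ on $Q$. $\square$

Say that a model *guarantees the fraction* $\eta$ if every test cost has an objective whose minimum over $Q$ is at least $\eta\min_{w\in W}\kappa(w)$. Theorem 1 and (PF) determine the size of such models up to a factor depending only on $\eta$.

**Corollary 1.** *For every set of $N\ge1$ placements and every $\eta\in(0,1]$, the smallest size of a model that guarantees the fraction $\eta$ lies between $(\eta/40)^{12}N-1$ and $N$.*

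## 4 More on formulations with variable durations

The loss of strength also appears in the RCPSP with no cost objective, when the LP is used to test whether the deadline $T$ can be met. We consider formulations made of one block per activity, linked by (1)–(3), where the block depends only on the set of placements.

**Theorem 2.** *Let $Q$ be a model for $W$ that has nonnegative on/off and duration variables, with size $m\le N/80^{12}-1$. There is an instance whose LP relaxation is feasible with blocks $Q$ and infeasible with blocks (PF). It has $8T+2$ identical activities with placement set $W$, $T$ fixed activities, one resource and no precedence constraints. The budget consumption strictly decreases with the duration.*

*Proof.* Take $a$, $g$ and $\kappa$ from Theorem 1. Define

$$\pi_t=2+a(t)-a(t+1)\in[0,4]\quad(0\le t<T),\qquad b_p=g(p)+2(T-p).$$

The integers $b_p$ are nonnegative and strictly decreasing. By (10), the function $G=\sum_t\pi_t\mu_t+\sum_pb_py_p$ equals $\kappa(w)+2T-2$ at each placement $w$. Thus $G\ge2T-1$ on (PF). Since $G-2T+2$ is an objective for $\kappa$, Theorem 1 gives a point $u^*\in Q$ with $G(u^*)<2T-3/2$. Let $\mu^*$ and $y^*$ be its on/off and duration values.

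Take $n=8T+2$ activities with placement set $W$, unit resource requirement and budget consumptions $b_p$. Put

$$c_t=\lceil n\mu^*_t\rceil,\qquad R=1+\max_tc_t,\qquad B=\Bigl\lceil n\sum_pb_py^*_p\Bigr\rceil.$$

The resource has availability $R$. In each period $t<T$, a fixed activity of duration one uses $R-c_t$ units and leaves $c_t$ units free.

Assigning $u^*$ to all $n$ activities satisfies (2) and (3). Suppose that the LP with blocks (PF) were also feasible. Summing $G$ over the $n$ activities and applying (2) and (3) would give

$$n(2T-1)\le\sum_t\pi_tc_t+B\le nG(u^*)+4T+1<n(2T-1),$$

which is impossible. $\square$

A much smaller formulation exists if full strength is only required after the duration has been chosen. It uses the logarithmic shifter familiar from circuit design. Let $L=\lfloor\log_2T\rfloor+1$. For $0\le h<L$, let $\beta_h$ be the sum of the $y_p$ over the durations $p$ whose binary digit of weight $2^h$ is 1. Introduce vectors $\xi^0,\dots,\xi^L$ with $\xi^0=\xi$ and $\xi^L=\xi'$, and add to (AF) the constraints

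$$|\xi^{h+1}_t-\xi^h_t|\le\beta_h,\qquad|\xi^{h+1}_t-\xi^h_{t-2^h}|\le1-\beta_h\qquad\forall t\in H,\ 0\le h<L.\tag{15}$$

Suppose that $y_p=1$. In each pair of constraints (15), one becomes an equation and the other holds for all values in $[0,1]$. The equations give $\xi^h_t=\xi_{t-(p\bmod2^h)}$, and in particular $\xi'_t=\xi_{t-p}$, even when $\xi$ is fractional. We recover exactly the disaggregated step formulation (SDDT) of [3], with $O(T\log T)$ inequalities per activity. Yet if all placements are admissible and the duration is undecided, Theorem 1 shows that this block loses a factor $\Omega((T/\log T)^{1/12})$.

Theorem 1 also applies to formulations that are not built from blocks. Any relaxation of a whole project, including any cuts chosen independently of the costs, is a model for the placements that a given activity takes in feasible schedules. In this case $m$ counts all inequalities of the relaxation.

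Finally, take $W=\{0,\dots,q-1\}\times\{1,\dots,q\}$ and let $e_t$ denote a unit vector. Corollary 1 shows that the polytope

$$\operatorname{conv}\{(e_s,e_p,e_{s+p}):(s,p)\in W\},$$

of dimension less than $4q$, has extension complexity $\Theta(q^2)$. Linear optimization over it reduces to one $(\min,+)$-convolution. Quadratic lower bounds for convolution are classical for $(\min,+)$-circuits [8], whereas Alman and Vassilevska Williams [1] have recently announced a truly subquadratic algorithm. Our result shows that extended formulations of this polytope admit no corresponding saving.

## 5 Concluding remarks

The strengthening obtained in [3] cannot be extended to arbitrary duration costs without a large increase in size. Among relaxations of one activity that do not depend on the costs, Talbot's has optimal size up to a constant factor, for every set of placements. This remains true when exactness is replaced by any fixed approximation guarantee.

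The result is asymptotic. The constant $40^{-12}$ is far too small to say anything about benchmark instances, and we do not claim that the exponent $1/12$ is best possible. The ratio in Theorem 1 concerns start, duration and completion costs. For the makespan, Theorem 2 separates the two deadline tests but gives no ratio. Relaxations tailored to one given time-cost curve are not covered, nor are cuts generated after the objective is known. We leave open whether a model of size $o(T^2)$ for the set of all placements can guarantee any positive fraction of the optimum, even one that tends to zero with $T$.

## References

[1] Alman J, Vassilevska Williams V (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783

[2] Aprile M, Faenza Y, Fiorini S, Huynh T, Macchia M (2017) Extension complexity of stable set polytopes of bipartite graphs. arXiv:1702.08741

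[3] Artigues C. A note on time-indexed formulations for the resource-constrained project scheduling problem. Manuscript, LAAS-CNRS, Toulouse

[4] Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). Math Oper Res 40:756–772

[5] Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. J ACM 63(4):34

[6] Erdős P (1965) Extremal problems in number theory. Proc Sympos Pure Math 8:181–189

[7] Fiorini S, Kaibel V, Pashkovich K, Theis DO (2013) Combinatorial bounds on nonnegative rank and extended formulations. Discrete Math 313:67–83

[8] Jerrum M, Snir M (1982) Some exact complexity results for straight-line computations over semirings. J ACM 29:874–897

[9] Klein R (2000) Scheduling of resource-constrained projects. Kluwer Academic Publishers, Dordrecht

[10] Möhring RH, Schulz AS, Stork F, Uetz M (2001) On project scheduling with irregular starting time costs. Oper Res Lett 28:149–154

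[11] Rothvoss T (2017) The matching polytope has exponential extension complexity. J ACM 64(6):41

[12] Talbot FB (1982) Resource-constrained project scheduling with time-resource tradeoffs: the nonpreemptive case. Manage Sci 28:1197–1210

[13] Tiwary HR, Verdugo V, Wiese A (2019) On the extension complexity of scheduling. arXiv:1902.10271

[14] Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. J Comput Syst Sci 43:441–466
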